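# Factorization Design for Iterative State- and Control-Dependent MPC: Nonlocal Stability and Near-Optimality for Fast-Sampled Control-Affine Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative state- and control-dependent model predictive control (iSCD-MPC) factors a nonlinear plant into pseudo-linear form and solves quadratic programs (QPs) whose coefficients are frozen along a predicted trajectory. We show that the choice of factorization can give nonlocal guarantees without any change to the algorithm. We consider unconstrained Euler models of smooth control-affine plants with linearly bounded drift and bounded input matrix, with a sufficiently short sampling period and a sufficiently long prediction window.

Suppose that a smooth, linearly bounded feedback makes the closed loop globally Lipschitz and globally exponentially stable. Then, for every sufficiently large constant state weight, there is a smooth bounded factorization for which iSCD-MPC is globally exponentially stabilizing. One QP per step suffices, from any initial guess. For prediction windows in a prescribed bounded range, a regional version covers every compact subset of the domain of attraction of any smooth, locally exponentially stabilizing feedback.

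For arbitrary positive-definite weights, suppose that the Hamilton–Jacobi–Bellman equation has a smooth, quadratically growing solution with bounded Hessian. Then the first QP returns the optimal feedback, up to an error linear in the sampling period and exponentially small in the prediction window. Conversely, under uniform bounds, any stabilizing feedback returned independently of the guess is optimal at every state reachable from the origin.

## 1. Introduction

A state- and control-dependent coefficient (SCDC) factorization writes a nonlinear map exactly as $f(x,u)=A(x,u)x+B(x,u)u$. Freezing the coefficients at the current state leads to the state-dependent Riccati equation (SDRE). Freezing them along a predicted trajectory, and repeating, leads to approximating sequences of Riccati equations [3], quasi-linear-parameter-varying MPC [4], and iSCD-MPC [1, 2].

For general nonlinear plants, the convergence theory of the last two methods is local [1, 5, 6]. Kamaldar [1] proves that the iSCD iteration contracts near the origin and that its fixed point has a quadratically small optimality residual there. The closed-loop theorems of [1] assume that the applied sequence either solves the nonlinear program, or is feasible and passes a descent test. That paper leaves open how large the domain of attraction is for a given horizon and how the factorization should be designed.

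The closest design results concern the SDRE. Huang and Lu [7] show that some factorization gives the optimal feedback if the gradient of the value function has the form $2P(x)x$ with $P(x)\succ0$. Shamma and Cloutier [8] show that some factorization is stabilizing if a stabilizing feedback has a Lyapunov function with star-convex level sets. More recent work selects the factorization by reducing a Hamilton–Jacobi–Bellman (HJB) residual [9, 10, 11]. These results involve one algebraic Riccati equation at each state. In iSCD-MPC, the Riccati matrices depend on an entire guessed trajectory, which need not approach the origin.

This paper constructs a factorization that controls those matrices along *every* guessed trajectory. All results concern unconstrained Euler models of smooth control-affine plants with linearly bounded drift and bounded input matrix, with fast sampling and a long enough prediction window. The contributions are as follows.

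First, from a control Lyapunov function (CLF) satisfying (A2) and (A3) below, we give an explicit smooth factorization for which iSCD-MPC is exponentially stabilizing with any positive number of QPs per step. If (A3) holds globally, we also bound the closed-loop cost, and the cost of every fixed point, relative to the global optimum (Theorem 1).

Second, we show that such a CLF exists for all sufficiently large constant state weights whenever a smooth feedback stabilizes the plant exponentially (Theorem 2). The conclusion is global if the feedback is linearly bounded and its closed loop is globally Lipschitz and globally exponentially stable. Otherwise, it holds on any given compact subset of the domain of attraction, for windows in a prescribed bounded range. No condition on the shape of level sets is needed.

Third, for arbitrary positive-definite weights, if the HJB equation has a solution satisfying (A2), then one QP recovers the optimal feedback with an explicit error bound (Theorem 3).

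Fourth, we prove a converse for uniformly bounded designs. A stabilizing feedback that is returned independently of the guess must be optimal at all states reachable from the origin. Moreover, keeping the true input matrix in the factorization can make the optimal feedback unattainable (Theorem 4).

The construction expresses each frozen model in a frame attached to the predicted state. The frames cancel between consecutive stages because the prediction is a true trajectory. A skew-symmetric term then makes the factorization exact without affecting the Riccati equation to first order. Coordinates that make a Lyapunov function quadratic appear in [12], although our map need not be invertible. We also use inverse optimality and gain margins [13], and the idea of matching a CLF to a local Riccati solution [14].

Sections 2–4 give the notation, the problem, and the algorithm. Section 5 constructs the factorization, Section 6 contains the analysis, Section 7 gives two examples, and Section 8 concludes.

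## 2. Notation

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|u\|_R^2\triangleq u^{\rm T}Ru$. Smooth means $C^\infty$. The Jacobian of $F$ is $DF$, and gradients are column vectors. We write $z=(x,u)$. We fix a smooth cutoff $\sigma\colon\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

## 3. Problem Formulation

Consider the plant $\dot x=a(x)+b(x)u$, where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. We assume the following.

**(A1)** $a$ and $b$ are smooth, and there exists $c$ such that $\|a(x)\|\le c\|x\|$ and $\|b(x)\|\le c$ for all $x$.

Define $A_{\rm c}\triangleq Da(0)$ and $B_{\rm c}\triangleq b(0)$. The controlled system is the Euler model with sampling period $h\in(0,1]$,
$$
x_{k+1}=f(x_k,u_k)\triangleq x_k+h\big(a(x_k)+b(x_k)u_k\big). \tag{1}
$$
This is the prediction model used in the sampled-data examples of [1].

Let $Q\succ0$ and $R\succ0$, and define $g(x,u)\triangleq x^{\rm T}Qx+u^{\rm T}Ru$. As in [1], the pair $z_0=(x_0,u_0)$ is given, so the controller cannot affect $x_1$. The closed-loop cost is
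$$
\mathcal J\triangleq h\sum_{k=1}^\infty g(x_k,u_k),
$$
and $\mathcal J_\star$ is its infimum over all sequences $u_1,u_2,\ldots$.

A *factorization* is a pair of matrix functions satisfying $f(z)=A(z)x+B(z)u$ for all $z$. The objective is to choose it so that the following algorithm stabilizes (1) and keeps $\mathcal J$ close to $\mathcal J_\star$.

## 4. iSCD-MPC Algorithm

### 4.1 Iterative QP

Let $\ell\ge2$ be the horizon. Within one QP, we index the stages by $j$ and call the initial state $x_1$ the *anchor*. A *guess* $U=(u_1,\ldots,u_{\ell-1})$ generates the rollout $x_{j+1}=f(z_j)$, where $z_j=(x_j,u_j)$. The QP is
$$
\min_{\mu_1,\ldots,\mu_{\ell-1}}\ \xi_\ell^{\rm T}P\xi_\ell+h\sum_{j=1}^{\ell-1}g(\xi_j,\mu_j),
\qquad \xi_1=x_1,\quad \xi_{j+1}=A(z_j)\xi_j+B(z_j)\mu_j. \tag{2}
$$
Its unique solution is denoted by $\mathcal M(x_1,U)=(\mu_1,\ldots,\mu_{\ell-1})$. The objective of (2), evaluated on the nonlinear rollout, is denoted by $J_\ell(U)$.

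The terminal weight may be any matrix with $0\preceq P\preceq\bar pI$, where $\bar p$ is fixed, and it may change from step to step. If $(A_{\rm c},B_{\rm c})$ is stabilizable, this covers the inflated Riccati weight of [1], which is bounded as $h\to0$.

### 4.2 Warm Starting

At step $k$, the anchor is $x_{k+1}=f(x_k,u_k)$. At $k=0$, the guess is arbitrary. For $k\ge1$, the guess is the previous solution with its first entry removed and an arbitrary last entry appended. The controller applies $\mathcal M$ one or more times and takes the first entry of the result as $u_{k+1}$.

This includes the unconstrained algorithm of [1] with any stopping tolerance and any iteration cap $\rho\ge2$. No terminal constraint or descent test is used.

## 5. Factorization Design

For a smooth function $V$, define
$$
\kappa_V\triangleq-\tfrac12R^{-1}b^{\rm T}\nabla V,\qquad q\triangleq\|\kappa_V\|_R^2-\nabla V^{\rm T}a.
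$$
Completing the square gives
$$
\nabla V^{\rm T}(a+bu)+q+\|u\|_R^2=\|u-\kappa_V\|_R^2. \tag{3}
$$
Thus $q$ is the state cost for which $V$ solves the HJB equation. We use the following assumptions.

**(A2)** $V$ is smooth, $V(0)=0$, $V(x)\ge c\|x\|^2$ for some $c>0$, and $\nabla^2V$ is bounded. Furthermore, $\bar P\triangleq\frac12\nabla^2V(0)$ satisfies
$$
A_{\rm c}^{\rm T}\bar P+\bar PA_{\rm c}-\bar PB_{\rm c}R^{-1}B_{\rm c}^{\rm T}\bar P+Q=0. \tag{4}
$$

**(A3)** There exist $0<\alpha\le1\le\beta<2$ and $\omega\in(0,\infty]$ such that $q(x)\le\beta x^{\rm T}Qx$ for all $x$, and $q(x)\ge\alpha x^{\rm T}Qx$ whenever $V(x)\le\omega$.

Section 6.4 constructs such a function from a stabilizing feedback. By (4), the quadratic part of $q$ is $x^{\rm T}Qx$. Hence (A1) and (A2) imply
$$
\|\nabla V\|+\|\kappa_V\|\le c\|x\|,\qquad |q-x^{\rm T}Qx|\le c\|x\|^2\min\{1,\|x\|\}. \tag{5}
$$

From here on, $c$ denotes a positive constant that depends only on $a,b,V,Q,R,\bar p,\alpha,\beta$. The constant $C$, and those in $O(\cdot)$, may also depend on the design parameters $\delta$, $L$, and $\tau_1$ introduced below. No constant depends on $h$, $\ell$, the state, or the guess.

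### 5.1 Moving Frame

The matrix $\Pi_0(x)\triangleq\int_0^1(1-t)\nabla^2V(tx)\,{\rm d}t$ satisfies $x^{\rm T}\Pi_0(x)x=V(x)$ and $\Pi_0(0)=\bar P\succ0$. Choose $r_0>0$ such that $\Pi_0(x)\succ0$ for $\|x\|\le2r_0$, and define
$$
G(x)\triangleq\Big[\sigma\big(\tfrac{\|x\|}{r_0}\big)\Pi_0(x)+\Big(1-\sigma\big(\tfrac{\|x\|}{r_0}\big)\Big)\frac{V(x)}{\|x\|^2}I\Big]^{1/2},
\qquad y=\varphi(x)\triangleq G(x)x.
$$
Then $G$ is smooth and symmetric, $G$ and $G^{-1}$ are bounded, and
$$
\|y\|^2=V,\qquad D\varphi^{\rm T}y=\tfrac12\nabla V.
$$
For large $x$, we have $\varphi=\sqrt V\,x/\|x\|$. Thus (A2) gives $\|D\varphi\|\le c$ and $\|D^2\varphi\|\le c/(1+\|x\|)$.

Define $\Phi(z)\triangleq\int_0^1D\varphi\big(x+t(f(z)-x)\big)\,{\rm d}t$. Then $\|\Phi\|\le c$ and
$$
\varphi(f(z))=y+h\Phi(a+bu),\qquad \|\Phi(z)-D\varphi(x)\|\le\frac{ch\|z\|}{1+\|x\|}. \tag{6}
$$
The inequality follows from the bound on $D^2\varphi$ if $\|f-x\|\le(1+\|x\|)/2$, and from the bound on $D\varphi$ otherwise.

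Finally, define
$$
\tilde Q\triangleq G^{-1}QG^{-1},\qquad \vartheta(x)\triangleq\frac{q(x)+h^2}{x^{\rm T}Qx+h^2}.
$$
By (A3), $\vartheta\le\beta$ everywhere, and $\vartheta\ge\alpha$ where $V\le\omega$. Since $\vartheta\,x^{\rm T}Qx-q=h^2(x^{\rm T}Qx-q)/(x^{\rm T}Qx+h^2)$, it follows from (5) that
$$
|\vartheta-1|\le c\min\{1,\|x\|\},\qquad |\vartheta\,x^{\rm T}Qx-q|\le ch\|x\|^2. \tag{7}
$$

### 5.2 Coefficient Matrices

Let $\delta\in(0,1]$ and $L>0$, and define the smooth function
$$
\chi(z)\triangleq\sigma\Big(\frac{\delta}{\|x\|}\Big)\,\sigma\Big(\frac{\|u\|}{L\|x\|}\Big),\qquad \chi(0,u)\triangleq0.
$$
We also allow $\chi\equiv0$, which we call the *plain design*. Let $S_0$ be the skew-symmetric part of $G(0)A_{\rm c}G(0)^{-1}$, and define
$$
\hat B\triangleq\Big[I-\chi\Big(I-\frac{yy^{\rm T}}{\|y\|^2}\Big)\Big]\Phi b,\qquad
\hat A\triangleq S_0+\tfrac12\big(\hat BR^{-1}\hat B^{\rm T}-\vartheta\tilde Q\big).
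$$
This pair does not yet reproduce the dynamics. Its defect $e$, a skew-symmetric correction $S$, and the remaining defect $r$ are
$$
e\triangleq\Phi(a+bu)-\hat Ay-\hat Bu,\qquad S\triangleq\frac{ey^{\rm T}-ye^{\rm T}}{\|y\|^2+h^2},\qquad r\triangleq e-Sy.
$$
These functions are smooth, and $r(0)=0$. Choose $r_1>0$ such that $\|Dr(z)-Dr(0)\|\le h$ for $\|z\|\le2r_1$, and let
$$
[N_x\ \ N_u]\triangleq\sigma\big(\tfrac{\|z\|}{r_1}\big)\int_0^1Dr(tz)\,{\rm d}t+\Big(1-\sigma\big(\tfrac{\|z\|}{r_1}\big)\Big)\frac{r(z)z^{\rm T}}{\|z\|^2},
$$
so that $r=N_xx+N_uu$. With $\tilde A\triangleq\hat A+S+N_xG^{-1}$ and $\tilde B\triangleq\hat B+N_u$, the designed coefficients are
$$
A(z)\triangleq G(f(z))^{-1}\big(I+h\tilde A(z)\big)G(x),\qquad B(z)\triangleq h\,G(f(z))^{-1}\tilde B(z). \tag{8}
$$

**Proposition 1.** Assume (A1) and (A2). Then (8) is a smooth bounded factorization of $f$. Uniformly in $z$, we have $\|\hat B\|\le c$, $\tilde A=O(1)$, $\tilde B=\hat B+O(h)$, and
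$$
\tilde A+\tilde A^{\rm T}=\tilde BR^{-1}\tilde B^{\rm T}-\vartheta\tilde Q+O(h), \tag{9}
$$
$$
\hat B^{\rm T}y=-R\kappa_V(x)+O(h\|z\|). \tag{10}
$$

*Proof.* By construction, $\tilde Ay+\tilde Bu=\Phi(a+bu)$. Hence (6) gives $Ax+Bu=G(f)^{-1}\varphi(f)=f$.

The bracket in the definition of $\hat B$ is symmetric, has norm at most one, and fixes $y$. Thus $\|\hat B\|\le c$ and $\hat B^{\rm T}y=b^{\rm T}\Phi^{\rm T}y$, and (10) follows from (6).

We next show that
$$
\|e\|\le C\|x\|\min\{1,\|z\|\},\qquad |y^{\rm T}e|\le Ch\|x\|\|z\|. \tag{11}
$$
Write $e=\Phi a-\hat Ay+(\Phi b-\hat B)u$. The last term vanishes unless $\|u\|\le2L\|x\|$, and thus $\|e\|\le C\|x\|$. This proves the first bound for $\|z\|\ge\delta/2$.

For $\|z\|<\delta/2$, we have $\chi=0$, $\Phi=G(0)+O(\|z\|)$, and, by (7), $\hat A=\hat A(0)+O(\|z\|)$. Since $G(0)^2=\bar P$, equation (4) gives $\hat A(0)=G(0)A_{\rm c}G(0)^{-1}$. Hence $e=O(\|x\|\|z\|)$, which completes the proof of the first bound.

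For the second bound, (6), (7), and (10) give
$$
y^{\rm T}e=y^{\rm T}\Phi a-\tfrac12\|\hat B^{\rm T}y\|_{R^{-1}}^2+\tfrac12\vartheta\,x^{\rm T}Qx
=\tfrac12\big(\nabla V^{\rm T}a-\|\kappa_V\|_R^2+q\big)+O(h\|x\|\|z\|).
$$
The expression in parentheses is zero by the definition of $q$.

By (11), $S=O(1)$. Moreover,
$$
r=\frac{h^2e+(y^{\rm T}e)y}{\|y\|^2+h^2},\qquad\text{so that}\qquad
\|r\|\le\frac{h\|e\|}{2\|y\|}+\frac{|y^{\rm T}e|}{\|y\|}\le Ch\|z\|
$$
for $x\ne0$, while $r=0$ for $x=0$. It follows that $\|Dr(0)\|\le Ch$, and therefore $[N_x\ \ N_u]=O(h)$. The bounds on $\tilde A$ and $\tilde B$ follow. Equation (9) holds because $S_0$ and $S$ are skew-symmetric. $\square$

## 6. Theoretical Analysis

In Sections 6.1–6.3, assumptions (A1)–(A3) hold and the factorization is (8). We fix $\tau_1>0$. If $\omega<\infty$, we consider only horizons with $\ell h\le\tau_1$. If $\omega=\infty$, the horizon has no upper bound.

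### 6.1 Riccati Bounds along Arbitrary Rollouts

Let $\eta_j\triangleq G(x_j)\xi_j$, and let a subscript $j$ denote evaluation at $z_j$. Since $x_{j+1}=f(z_j)$, the dynamics in (2) become
$$
\eta_{j+1}=(I+h\tilde A_j)\eta_j+h\tilde B_j\mu_j,\qquad \eta_1=y_1.
$$
The optimal cost-to-go is $\eta_j^{\rm T}X_j\eta_j$. Here $X_\ell=G(x_\ell)^{-1}PG(x_\ell)^{-1}$ and $X_j=\mathcal R_j(X_{j+1})$, where
$$
\mathcal R_j(X)\triangleq h\tilde Q_j+(I+h\tilde A_j)^{\rm T}\big[X-hX\tilde B_j(R+h\tilde B_j^{\rm T}X\tilde B_j)^{-1}\tilde B_j^{\rm T}X\big](I+h\tilde A_j).
$$
The map $\mathcal R_j$ preserves the order on positive-semidefinite matrices, because it is a minimum of costs that increase with $X$.

Let $\nu,\bar\nu>0$ satisfy $\nu I\preceq\tilde Q\preceq\bar\nu I$, and let $\bar\vartheta$ bound $|\vartheta|$ for all $h$. Define
$$
\lambda\triangleq\tfrac12\nu\alpha,\quad
\Gamma_0\triangleq\bar p\sup\|G^{-1}\|^2,\quad
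\Gamma_\star\triangleq\Gamma_0+\tfrac2\alpha+1,\quad
c_1\triangleq1+\bar\nu(1+\bar\vartheta).
$$
Let $\Gamma\triangleq\Gamma_\star$ if $\omega=\infty$, and $\Gamma\triangleq\Gamma_\star e^{c_1\tau_1}$ otherwise. None of these numbers depends on $\delta$ or $L$.

**Proposition 2.** For all sufficiently small $h$, the following statements hold for every anchor and every guess. In (ii) and (iii), $1\le i\le M\le\ell$ and $E\triangleq\Gamma_\star e^{-\lambda(M-i)h}+Ch$.

(i) $0\preceq X_j\preceq\Gamma I$ for all $j$.

(ii) If $\beta'\ge1$ and $\vartheta_j\le\beta'$ for $i\le j<M$, then $X_i\succeq(1/\beta'-E)I$.

(iii) If $\alpha/2\le\alpha'\le1$, $\vartheta_j\ge\alpha'$ for $i\le j<M$, and $X_M\preceq\Gamma_\star I$, then $X_i\preceq(1/\alpha'+E)I$.

*Proof.* By (9), uniformly for $\gamma\in[0,\Gamma]$,
$$
\mathcal R_j(\gamma I)=\gamma I+h\big[(1-\gamma\vartheta_j)\tilde Q_j+\gamma(1-\gamma)\tilde B_jR^{-1}\tilde B_j^{\rm T}\big]+O(h^2). \tag{12}
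$$

For (ii), let $d_j\triangleq\max\{0,1/\beta'-\lambda_{\min}(X_j)\}$ and $\gamma\triangleq1/\beta'-d_{j+1}\in[0,1]$. Then $X_{j+1}\succeq\gamma I$ and $1-\gamma\vartheta_j\ge d_{j+1}$. Monotonicity and (12) give
$$
d_j\le(1-\lambda h)d_{j+1}+Ch^2. \tag{13}
$$
Since $d_M\le1$, iterating (13) proves (ii).

For the upper bounds, redefine $d_j\triangleq\max\{0,\lambda_{\max}(X_j)-1/\alpha'\}$. Suppose that $X_{j+1}\preceq\Gamma I$ and $\vartheta_j\ge\alpha'$, and let $\gamma\triangleq1/\alpha'+d_{j+1}\in[1,\Gamma]$. Then $X_{j+1}\preceq\gamma I$ and $1-\gamma\vartheta_j\le-\alpha'd_{j+1}$, so (13) holds again.

If $\omega=\infty$, this argument applies at every stage with $\alpha'=\alpha$. Backward induction gives $d_j\le\Gamma_0+Ch/\lambda\le\Gamma_0+1$, which proves (i).

If $\omega<\infty$, then (12) gives $\mathcal R_j(\gamma I)\preceq(1+c_1h)\gamma I$ for $\gamma\in[1,\Gamma]$ and small $h$. Hence $X_j\preceq\Gamma_\star(1+c_1h)^{\ell-j}I\preceq\Gamma I$, which again proves (i). Statement (iii) now follows by iterating (13). $\square$

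**Proposition 3.** There exists $c_2$, independent of $\delta$, $L$, and $\tau_1$, such that, for all sufficiently small $h$, every solution of (2) satisfies
$$
\max_j\|\mu_j\|\le c_2\Gamma\|x_1\|,\qquad \mu_1=-R^{-1}\hat B_1^{\rm T}X_2y_1+O(h\|x_1\|). \tag{14}
$$

*Proof.* Optimality gives $R\mu_j=-\tilde B_j^{\rm T}X_{j+1}\eta_{j+1}$. The optimal cost-to-go is nonincreasing in $j$, and thus
$$
\|X_{j+1}\eta_{j+1}\|^2\le\Gamma\,\eta_{j+1}^{\rm T}X_{j+1}\eta_{j+1}\le\Gamma^2\|y_1\|^2.
$$
For small $h$, we have $\|\tilde B_j\|\le\|\hat B_j\|+1\le c$, which proves the first bound. Consequently, $\eta_2=y_1+O(h\|x_1\|)$, and the second relation follows. $\square$

### 6.2 The First Control

From now on, set $L\triangleq2c_2\Gamma$. Call a guess *moderate* if $\|u_j\|\le L\|x_1\|$ for all $j\le\ell-2$. Given $\tau_0>0$, call a horizon *admissible* if $\ell h\ge\tau_0$ and, in the case $\omega<\infty$, also $\ell h\le\tau_1$.

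**Proposition 4.** For every $\varepsilon>0$, there exists $\tau_0>0$ with the following property. For every $\tau_1\ge2\tau_0$, there exist $\delta,h_0>0$ such that, for all $h\le h_0$, all admissible horizons, all anchors, and all moderate guesses,
$$
\mu_1=\gamma\,\kappa_V(x_1)+w,\qquad \|w\|\le\varepsilon\|x_1\|,\qquad 1/\beta\le\gamma\le\Gamma. \tag{15}
$$
If $\omega=\infty$, then $\gamma$ can be taken in $[1/\beta,1/\alpha]$.

*Proof.* Let $\varepsilon'\in(0,1/2)$, and choose $\tau_0$ such that $\Gamma_\star e^{-\lambda\tau_0}\le\varepsilon'/2$. Let $M\triangleq\lceil\tau_0/h\rceil$ if $\omega=\infty$, and $M\triangleq\ell$ otherwise. For small $h$, we have $3\le M\le\ell$, $\tau_0\le Mh\le\tau_1$, and $X_M\preceq\Gamma_\star I$.

For a moderate guess, (A1) gives $\|x_j\|\le(1+L)e^{c\tau_1}\|x_1\|$ for all $j<M$. By (7), we can therefore choose $\delta$, independently of $h$, such that
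$$
\|x_1\|<\delta\quad\Longrightarrow\quad|\vartheta_j-1|\le\varepsilon'\ \text{ for all }j<M.
$$
All design parameters are now fixed. Choose $h_0$ so that $E\le\varepsilon'$ in Proposition 2 for $i\in\{1,2\}$.

Suppose that $\|x_1\|<\delta$. Proposition 2 with $\alpha'=1-\varepsilon'$ and $\beta'=1+\varepsilon'$ gives $\|X_2-I\|\le3\varepsilon'$. Since $\|z_1\|\le(1+L)\|x_1\|$, equations (10) and (14) yield
$$
\|\mu_1-\kappa_V(x_1)\|\le(c\varepsilon'+Ch)\|x_1\|.
$$
In this case, take $\gamma=1$.

Suppose instead that $\|x_1\|\ge\delta$. Then $\chi(z_1)=1$, so every column of $\hat B_1$ is parallel to $y_1$. Therefore,
$$
\hat B_1^{\rm T}X_2y_1=\gamma'\hat B_1^{\rm T}y_1,\qquad \gamma'\triangleq y_1^{\rm T}X_2y_1/\|y_1\|^2,
$$
and $\mu_1=\gamma'\kappa_V(x_1)+O(h\|x_1\|)$. By Proposition 2, $\gamma'$ lies within $\varepsilon'$ of the stated interval. Let $\gamma$ be the nearest point of that interval.

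In both cases, $\|w\|\le(c\varepsilon'+Ch)\|x_1\|$. Taking $\varepsilon'$ small at the outset and then reducing $h_0$ proves (15). $\square$

To within the error $w$, a poor guess therefore changes only a scalar gain, and that gain remains above $1/2$.

### 6.3 Closed-Loop Stability and Performance

**Theorem 1.** Assume (A1)–(A3), and let $\varepsilon>0$. There exists $\tau_0>0$ such that, for every $\tau_1\ge2\tau_0$, there exist $\delta,L,h_0>0$ with the following property. For all $h\le h_0$ and all admissible horizons, iSCD-MPC with the factorization (8) satisfies these statements.

(i) Whenever $V(f(z_0))\le\omega/2$,
$$
\|z_k\|\le Ce^{-chk}\|z_0\|,\qquad k\ge0. \tag{16}
$$
In particular, if $\omega=\infty$, then the closed loop is globally exponentially stable.

(ii) If $\omega=\infty$, then, for all $z_0$,
$$
\mathcal J\le\Big(\max\Big\{\frac\beta\alpha,\ \frac1{2-\beta}\Big\}+\varepsilon\Big)\mathcal J_\star.
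$$

(iii) If $\omega=\infty$, then $\mathcal M(x_1,\cdot)$ has a fixed point for every anchor, and every fixed point $U_\star$ satisfies
$$
J_\ell(U_\star)\le(\beta/\alpha+\varepsilon)\inf_UJ_\ell(U).
$$

*Proof.* Apply Proposition 4 with a tolerance $\varepsilon_1\in(0,1)$, to be taken small. In the proofs of (i) and (ii), subscripts denote closed-loop steps.

Let $k\ge1$. By (14), all entries of the solution computed with anchor $x_k$ are bounded by $L\|x_k\|/2$. In particular, $\|u_k\|\le L\|x_k\|/2$, and thus $\|x_k\|\le2\|x_{k+1}\|$ for small $h$. The shifted guess at the anchor $x_{k+1}$ is therefore moderate. By (14), so are all subsequent iterates at that step. Hence, for all $k\ge2$,
$$
u_k=\gamma_k\kappa_V(x_k)+w_k,
$$
with $\gamma_k$ and $w_k$ as in (15).

Let $\Delta_k\triangleq V(x_k)-V(x_{k+1})$. Since $\nabla^2V$ is bounded, (3) gives, for $k\ge2$,
$$
\Delta_k\ge h\big[q(x_k)+(2\gamma_k-1)\|\kappa_V(x_k)\|_R^2\big]-h(c\varepsilon_1+Ch)\|x_k\|^2. \tag{17}
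$$
Here $\gamma_k\ge1/\beta>1/2$. For small $\varepsilon_1$ and $h$, it follows that
$$
V(x_k)\le\omega\quad\Longrightarrow\quad\Delta_k\ge\tfrac12h\alpha\,x_k^{\rm T}Qx_k\ge chV(x_k). \tag{18}
$$
Moreover, $\|x_1\|\le c\|z_0\|$ and $V(x_2)\le(1+Ch)V(x_1)\le\omega$. Induction proves (i).

To prove (ii), let $\Lambda\triangleq\max\{1/\alpha,\,1/(\beta(2-\beta))\}$. The convex function $\gamma^2/(2\gamma-1)$ is at most $\Lambda$ at both endpoints of $[1/\beta,1/\alpha]$, and hence on that interval. Thus (17) and (18) give
$$
h\,g(x_k,u_k)\le(\Lambda+c\varepsilon_1+Ch)\Delta_k,\qquad k\ge2.
$$
Summing and adding $h\,g(z_1)=O(h\|x_1\|^2)$ yields $\mathcal J\le(\Lambda+c\varepsilon_1+Ch)V(x_1)$.

On the other hand, (3) and (A3) imply that $V(x)-V(f(z))\le h(\beta+ch)g(z)$ for all $z$. Since every finite-cost trajectory converges to zero, summation gives
$$
V(x_1)\le(\beta+ch)\mathcal J_\star. \tag{19}
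$$
This proves (ii).

For (iii), the map $\mathcal M(x_1,\cdot)$ is continuous and has bounded range, so Brouwer's theorem gives a fixed point. Every rollout is feasible for its own QP. Hence $J_\ell(U)\ge y_1^{\rm T}X_1y_1$, with equality at a fixed point. With $\varepsilon'$ as in the proof of Proposition 4, Proposition 2 gives
$$
\inf_UJ_\ell(U)\ge(1/\beta-\varepsilon')V(x_1),\qquad J_\ell(U_\star)\le(1/\alpha+\varepsilon')V(x_1).
$$
Taking $\varepsilon'$ small proves (iii). $\square$

### 6.4 Domain of Attraction

We now remove (A2) and (A3) from the hypotheses. Let $\kappa$ be a smooth feedback with $\kappa(0)=0$, and let $F\triangleq a+b\kappa$. Consider the following two cases.

**(S1)** $\|\kappa(x)\|\le c\|x\|$, $DF$ is bounded, and $\dot x=F(x)$ is globally exponentially stable.

**(S2)** $DF(0)$ is Hurwitz, and $\mathcal K$ is a compact subset of the domain of attraction $\mathcal D$ of $\dot x=F(x)$.

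**Theorem 2.** Assume (A1) and either (S1) or (S2), and let $R\succ0$. Then there exists $\bar q>0$ such that, for every $Q\succeq\bar qI$ and every $\bar p$, there exists $\tau_0>0$ with the following property.

(i) Under (S1), for every sufficiently small $h$, the model (1) has a smooth bounded factorization for which iSCD-MPC is globally exponentially stable for every horizon $\ell\ge\tau_0/h$.

(ii) Under (S2), let $\tau_1\ge2\tau_0$. For every sufficiently small $h$, the model (1) has a smooth bounded factorization for which (16) holds whenever $\tau_0\le\ell h\le\tau_1$ and $f(z_0)$ lies in a fixed neighborhood of $\mathcal K\cup\{0\}$.

Both statements hold for any initial guess and any positive number of QPs per step.

*Proof.* By Theorem 1, it suffices to construct $V$ satisfying (A2) and (A3), with $\omega=\infty$ under (S1), and with $V<\omega/2$ on $\mathcal K$ under (S2). Constants in this proof may depend on $\kappa$ and $\mathcal K$.

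*Step 1.* We construct a smooth function $W$ with bounded Hessian such that $W(0)=0$, $W\ge c\|x\|^2$, and
$$
\nabla W^{\rm T}F\le-c\|x\|^2\quad\text{on }\{W\le\omega_0\}. \tag{20}
$$
Here $\omega_0=\infty$ under (S1), and $W<\omega_0/2$ on $\mathcal K$ under (S2). We start from the usual converse Lyapunov integrals [15].

Under (S1), let $\psi_t$ be the flow of $F$, and choose $T$ such that $\|\psi_T(x)\|\le\|x\|/2$ for all $x$. The smooth function $W_0(x)\triangleq\int_0^T\|\psi_t(x)\|^2{\rm d}t$ satisfies $\nabla W_0^{\rm T}F\le-\frac34\|x\|^2$. By Gronwall's inequality, $W_0$ is comparable to $\|x\|^2$, and $\|\nabla W_0\|\le c\|x\|$.

Let $m(x)\triangleq(1-\sigma(\|x\|))\|x\|$, and let $\varrho$ be a smooth probability density supported in the unit ball. For small $\epsilon>0$, define
$$
W(x)\triangleq\int W_0(x')\varrho(v)\,{\rm d}v,\qquad x'\triangleq x+\epsilon\,m(x)v.
$$
Then $W$ is smooth and comparable to $\|x\|^2$. Since $\nabla m$ and $DF$ are bounded,
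$$
\nabla W(x)^{\rm T}F(x)=\int\nabla W_0(x')^{\rm T}F(x')\varrho(v)\,{\rm d}v+O(\epsilon\|x\|^2),
$$
which gives (20) for small $\epsilon$.

For $\|x\|>2$, the function $W$ is the integral of $W_0(x')$ against the kernel $(\epsilon\|x\|)^{-n}\varrho\big((x'-x)/(\epsilon\|x\|)\big)$. For fixed $\epsilon$, the second $x$-derivatives of this kernel are $O(\|x\|^{-n-2})$. They are supported on a set of volume $O(\|x\|^n)$, on which $W_0=O(\|x\|^2)$. Thus $\nabla^2W$ is bounded.

Under (S2), let $\psi_t$ be the flow of $F/(1+\|F\|^2)^{1/2}$, and define $W_0(x)\triangleq\int_0^\infty\|\psi_t(x)\|^2{\rm d}t$ on $\mathcal D$. The flow and its $x$-derivatives decay exponentially, locally uniformly on $\mathcal D$, so $W_0$ is smooth. Furthermore, $\nabla^2W_0(0)\succ0$ and $\nabla W_0^{\rm T}F\le-\|x\|^2$.

The flow has speed at most one, and its entry time into a small ball about the origin tends to infinity as $x$ approaches $\partial\mathcal D$. Hence the sublevel sets of $W_0$ are compact subsets of $\mathcal D$. Choose $\omega_0>2\max_{\mathcal K}W_0$, and let $\zeta\triangleq\sigma(W_0/\omega_0)$, extended by zero outside $\mathcal D$. Define
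$$
W\triangleq\zeta W_0+(1-\zeta)c_3\|x\|^2,
$$
where $c_3\|x\|^2>\omega_0$ outside $\{W_0\le\omega_0\}$. Then $\{W\le\omega_0\}=\{W_0\le\omega_0\}$, and $W$ has all the required properties.

*Step 2.* Let $V_1\triangleq\theta W$ with $\theta>0$, and let $q_1$ be the associated state cost. Then
$$
q_1=\|\kappa_{V_1}-\kappa\|_R^2-\|\kappa\|_R^2-\theta\nabla W^{\rm T}F.
$$
Choose $\theta$ so large that $q_1\ge\|x\|^2$ on $\{W\le\omega_0\}$. By (A1), there exists $\bar q$ such that $q_1\le\bar q\|x\|^2$ everywhere. The quadratic part $x^{\rm T}Q_0x$ of $q_1$ therefore satisfies $I\preceq Q_0\preceq\bar qI$.

*Step 3.* Let $Q\succeq\bar qI$, and define $Q_s\triangleq(1-s)Q_0+sQ$ for $s\in[0,1]$. Since $DF(0)$ is Hurwitz, $(A_{\rm c},B_{\rm c})$ is stabilizable. Hence (4) with weight $Q_s$ has a unique positive-definite solution $\bar P_s$, which is smooth and nondecreasing in $s$. Uniqueness gives $\bar P_0=\frac12\nabla^2V_1(0)$.

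For a new small parameter $\epsilon>0$, define
$$
V(x)\triangleq V_1(x)+x^{\rm T}(\bar P_{s(x)}-\bar P_0)x,\qquad s(x)\triangleq\sigma\big(2+\epsilon\ln(\|x\|/\epsilon)\big),\quad s(0)\triangleq1.
$$
We have $s=1$ near the origin, $s=0$ for $\|x\|\ge\epsilon$, and $\|\nabla s\|=O(\epsilon/\|x\|)$. Thus $V$ satisfies (A2), and $q=q_1$ for $\|x\|\ge\epsilon$. For $\|x\|\le\epsilon$,
$$
\nabla V=2\bar P_{s(x)}x+O(\epsilon\|x\|),\qquad q=x^{\rm T}Q_{s(x)}x+O(\epsilon\|x\|^2),
$$
with constants independent of $\epsilon$.

Since $I\preceq Q_s\preceq Q$, assumption (A3) holds for small $\epsilon$ with $\alpha=1/(2\|Q\|)$, $\beta=3/2$, and $\omega=\theta\omega_0$. Finally, $V=O(\epsilon^2)$ on the ball where it differs from $V_1$. Hence, under (S2), $V<\omega/2$ on $\mathcal K$. $\square$

Plants that are not affine in the input, including plants with smooth saturations, are covered by optimizing the input rate.

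**Corollary 1.** Let $\dot x=H(x,v)$, where $H$ is smooth and $\|H(x,v)\|\le c\|(x,v)\|$. Suppose that a smooth feedback $v=\kappa(x)$, with $\kappa(0)=0$, is locally exponentially stabilizing with domain of attraction $\mathcal D$. Then Theorem 2(ii) applies to the extended plant $\dot x=H(x,v)$, $\dot v=u$, for every compact $\mathcal K\subset\mathcal D\times\mathbb R^m$.

*Proof.* The extended plant satisfies (A1). Let $u=D\kappa(x)H(x,v)-\theta(v-\kappa(x))$. Then $v-\kappa(x)$ decays as $e^{-\theta t}$, and the closed-loop linearization is Hurwitz.

Let $W_0$ be the function constructed under (S2) in Step 1 for the field $H(x,\kappa(x))$. For an initial condition in $\mathcal K$, we have $\dot W_0\le-\|x\|^2+ce^{-\theta t}$ as long as $W_0\le1+\max_{\mathcal K}W_0$, with $c$ independent of $\theta$. For $\theta>c$, the trajectory never leaves this compact set and $\int_0^\infty\|x\|^2{\rm d}t<\infty$. Hence it converges to zero, and (S2) holds. $\square$

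### 6.5 Recovery of the Optimal Feedback

Suppose that $V$ solves the HJB equation for the given weights, that is, $q(x)=x^{\rm T}Qx$ for all $x$. By (3), $V$ is then the value function of the continuous-time problem with cost $\int_0^\infty g\,{\rm d}t$, and $\kappa_V$ is its optimal feedback. The next result requires no relation between $Q$ and $R$.

**Theorem 3.** Assume (A1), (A2), and $q(x)=x^{\rm T}Qx$ for all $x$, and use the plain design. Then there exist $C,\lambda,h_0>0$ such that, for all $h\le h_0$, all $\ell\ge2$, every anchor, and every guess,
$$
\|\mu_1-\kappa_V(x_1)\|\le C\big(h\|z_1\|+e^{-\lambda\ell h}\|x_1\|\big). \tag{21}
$$
Moreover, there exists $\tau_0$ such that, for $\ell h\ge\tau_0$, the closed loop is globally exponentially stable and, for all $z_0$,
$$
\mathcal J\le\big[1+C(h+e^{-2\lambda\ell h})\big]\mathcal J_\star. \tag{22}
$$

*Proof.* Assumption (A3) holds with $\alpha=\beta=1$ and $\omega=\infty$. Proposition 2 with $M=\ell$ gives $\|X_2-I\|\le C(h+e^{-\lambda\ell h})$. Thus (10) and (14) imply (21).

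As in the proof of Theorem 1, all guesses after the initial step are moderate. Hence, for closed-loop steps $k\ge2$, equations (3) and (21) give
$$
h\,g(z_k)=\Delta_k+h\|u_k-\kappa_V(x_k)\|_R^2+O(h^2\|x_k\|^2)\le\Delta_k+Ch(h+e^{-2\lambda\ell h})\|x_k\|^2.
$$
For small $h$ and large $\ell h$, the last term can be absorbed into the left-hand side. This gives (18), and thus global exponential stability. Summing over $k$, treating $k=1$ as before, and applying (19) proves (22). $\square$

### 6.6 A Converse Result

In (15), the gain may depend on the guess. In (21), that dependence disappears in the limit. The next result shows that it can disappear only for optimal feedbacks.

Let $\kappa$ be a locally Lipschitz, linearly bounded feedback that globally exponentially stabilizes the continuous-time plant. Let $V_\kappa(x)$ be its cost $\int_0^\infty g\,{\rm d}t$ from $x$. Controls in this subsection are piecewise continuous.

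**Theorem 4.** Assume (A1). For each small $h$, let $(A^h,B^h)$ be any factorization of (1) with $\|B^h\|\le Ch$, and fix a terminal weight. Suppose that the Riccati matrices of (2) are bounded uniformly in $h$, $\ell$, the anchor, and the guess. Suppose also that
$$
\mu_1\to\kappa(x_1)\qquad\text{as }h\to0\text{ and }\ell h\to\infty,
$$
uniformly for $z_1$ in bounded sets and over all remaining entries of the guess. Then the following statements hold.

(i) The feedback $\kappa$ is optimal from every state that is reachable from the origin.

(ii) If $B^h(x,u)=h\,b(x)$, then $V_\kappa(x)=-v^{\rm T}R\kappa(x)$ whenever $x=b(x)v$.

*Proof.* Let $P_j$ be the Riccati matrices of (2), and let $p_j\triangleq x_j^{\rm T}P_jx_j$. Let $u_j^\sharp$ be the first control of the tail QP with anchor $x_j$. Since the factorization is exact at $z_j$, completing the square gives
$$
p_j-p_{j+1}=h\,g(z_j)-(u_j-u_j^\sharp)^{\rm T}\big(hR+B^h(z_j)^{\rm T}P_{j+1}B^h(z_j)\big)(u_j-u_j^\sharp). \tag{23}
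$$

Fix a control on $[0,t]$, with trajectory $x(\cdot)$. Take $\ell=\lceil h^{-2}\rceil$, and use the samples of this control, followed by zeros, as the guess. As $h\to0$, the rollout converges uniformly to $x(\cdot)$ on $[0,t]$, and $u_j^\sharp-\kappa(x_j)\to0$ uniformly on that interval. Since $B^{h{\rm T}}P_{j+1}B^h=O(h^2)$, summing (23) yields
$$
\limsup_{h\to0}\Big|p_1-\int_0^t\tilde g\,{\rm d}s\Big|\le C\|x(t)\|^2,\qquad \tilde g\triangleq g-\|u-\kappa(x)\|_R^2. \tag{24}
$$

If $x(0)=0$, then $p_1=0$. Along a finite-cost trajectory, $\tilde g$ is integrable and $\liminf_{t\to\infty}\|x(t)\|=0$. Hence $\int_0^\infty\tilde g\,{\rm d}s=0$ along every finite-cost trajectory from the origin.

Now fix a trajectory from the origin to $\bar x$. The integral of $\tilde g$ must have the same value along every finite-cost continuation from $\bar x$. For the continuation $u=\kappa(x)$, that value is $V_\kappa(\bar x)$. Thus every finite-cost continuation has cost
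$$
V_\kappa(\bar x)+\int_0^\infty\|u-\kappa(x)\|_R^2\,{\rm d}s,
$$
which proves (i).

For (ii), let $x_1=b(x_1)v$, and use the control generated by $\kappa$ from $x_1$. Optimality in (2) gives $R\mu_1=-b(x_1)^{\rm T}P_2\xi_2$. Both $x_1$ and $\xi_2$ differ from $x_2$ by $O(h)$. Together with (23), this gives
$$
-v^{\rm T}R\mu_1=p_2+O(h)=p_1+O(h).
$$
Letting $h\to0$ and then $t\to\infty$ in (24) proves (ii). $\square$

**Remark 1.** The plain design of Theorem 3 satisfies the hypotheses of Theorem 4 with $\kappa=\kappa_V$. For this feedback, the identity in (ii) reads
$$
x^{\rm T}\nabla V(x)=2V(x)\qquad\text{whenever }x\in\operatorname{range}b(x).
$$
If this identity fails anywhere, then no factorization with the true input matrix and uniformly bounded Riccati matrices can satisfy (21). Hence the freedom to move input terms into a control-dependent $A$, which iSCD-MPC allows, is needed for optimality.

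## 7. Examples

**Example 1** (A scalar plant). Let $\dot x=\sin x+u$ and $Q=R=1$. The HJB equation is solved by the function with $V(0)=0$ and
$$
V'(x)=2\sin x+2x\sqrt{1+(\sin x/x)^2}.
$$
This function satisfies (A2), so Theorem 3 applies. It is not quadratic, so $xV'\not\equiv2V$. By Remark 1, the usual factorization $A=1+h(\sin x)/x$, $B=h$, whose Riccati solutions are uniformly bounded, does not recover the optimal feedback.

For the plain design, $B/h\to xV'(x)/(2V(x))$ as $h\to0$. Thus the design rescales the input gain and compensates through the dependence of $A$ on $u$. $\diamond$

**Example 2** (A plant outside the scope of the SDRE). Let $\mathcal B\subset\mathbb R^2$ be the disc of radius $1/2$ about $e_1=(1,0)$. Let $\Psi$ be a diffeomorphism of $\mathbb R^2$ that is the identity outside $\mathcal B$ and is a half-turn about $e_1$ near $e_1$. For $x=(p,\zeta)\in\mathbb R^2\times\mathbb R$, consider
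$$
\dot p=-D\Psi(\Psi^{-1}(p))\,\Psi^{-1}(p),\qquad \dot\zeta=\zeta+\big(1-\sigma(4\|p-e_1\|)\big)u.
$$
The $p$-dynamics are conjugate to $\dot p=-p$, and each trajectory spends time at most $\ln3$ in $\mathcal B$. Hence $u=-2\zeta$ satisfies (S2) with $\mathcal D=\mathbb R^3$, and Theorem 2(ii) applies to every compact set.

At $x=(e_1,0)$, however, $a(x)=x$ and $b(x)=0$. Every state-dependent factorization of the drift therefore has the uncontrollable eigenvalue $1$ at this point, and the SDRE has no stabilizing solution there. In addition, every strict $C^1$ Lyapunov function decreases along the outward ray at this point, so the star-convexity hypothesis of [8] fails. $\diamond$

## 8. Conclusions

For fast-sampled, unconstrained control-affine models satisfying (A1), a suitable factorization lets iSCD-MPC match the stabilization achieved by smooth exponentially stabilizing feedback, globally under (S1) and on compact sets under (S2). This requires a sufficiently large state weight and prediction window, but only one QP per step. In the global case, one finite window serves all initial states. When the HJB equation has a solution satisfying (A2), the same construction is globally near-optimal for arbitrary positive-definite weights.

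Three limitations remain. First, the design requires a CLF, and exact optimality in the limit requires the value function. Second, we do not prove that the inner iteration converges, although the closed-loop results do not need it to. Third, the results do not cover active constraints, slow sampling, or small state weights for which no function satisfying (A2) and (A3) exists.
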